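\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\Ex}{\mathbb{E}}

\title{Exact Matroid Intersection with Imprecise Oracles:\\ Nearly Linear Clean Query Complexity under Small Rank Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-oracle model, an algorithm pays for queries to a \emph{clean} oracle and may consult an imprecise \emph{dirty} oracle for free. For a single matroid, this saves part of the $n$ queries of the greedy algorithm. We show that for the intersection of two arbitrary matroids it can save a polynomial factor over the best known algorithms. Suppose that the dirty and clean rank functions differ by at most $\eta\ge1$ on every set, where $\eta$ is unknown. For integer weights up to $W$, we compute an exact maximum-weight common independent set with $O(n\eta^3\log^4(nW))$ clean \emph{rank} queries and in polynomial time, both in expectation. This is not a warm-start effect, since the dirty and clean optima can be disjoint for $\eta=1$. For unit weights, we give a deterministic algorithm with $O(n\eta^2\log^2 n)$ clean \emph{independence} queries and $n^{O(\eta)}$ time and dirty queries. Both algorithms certify their output by clean answers alone. Both query bounds are optimal up to polylogarithmic factors when $\eta$ and $\log W$ are polylogarithmic in $n$.
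\end{abstract}

\section{Introduction}

We study exact \emph{matroid intersection} in the \emph{two-oracle model}. Two matroids on a ground set of $n$ elements are accessible through expensive \emph{clean} oracles, and we seek a set of maximum weight that is independent in both. We may also query two \emph{dirty} matroids for free. They might describe an outdated or simplified version of the instance, and nothing is promised about their quality.

Eberle, Hommelsheim, Lindermayr, Liu, Megow and Schl\"oter~\cite{EHLLMS} introduced this model for matroids and studied the maximum-weight basis problem in it. There the possible gain is limited. The greedy algorithm uses $n$ independence queries, and they show that $n-r+1$ can be necessary for rank $r$ even with a perfect dirty oracle. Matroid intersection leaves much more room, as the best known exact algorithms use polynomially more than $n$ queries.

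For this problem, \cite{EHLLMS} gives two first results. One is an exact algorithm for clean partition matroids whose independent sets are all accepted by the dirty oracles. Its cost is linear in the number of sets on which the dirty oracles err, which may be exponential. The other applies to general matroids, but only produces a large feasible solution. Such a warm start does not settle the problem: the best known bound for a \emph{single} augmentation is $\tO(n\sqrt r)$ independence queries~\cite{BBMN}. With weights, a very accurate dirty oracle need not even point to a solution that intersects the optimum.

\subsection{Our results}

We measure the error by the largest difference $\eta$ between a dirty and a clean rank value (rounded up to $1$ if it is $0$). The matroids are arbitrary, errors may go in both directions, and our algorithms do not know $\eta$.

\begin{enumerate}
\item \textbf{Weighted intersection with rank oracles:} For weights in $\{0,\dots,W\}$, a randomized algorithm always returns a maximum-weight common independent set. It uses
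\[
O\bigl(n\,\eta^3\log^4(nW)\bigr)
\]
clean rank queries in expectation and runs in expected polynomial time, dirty queries included (Theorem~\ref{thm:weighted}).

\item \textbf{Unweighted intersection with independence oracles:} A deterministic algorithm computes a largest common independent set with $O(n\eta^2\log^2n)$ clean independence queries. It uses $n^{O(\eta)}$ time and dirty queries (Theorem~\ref{thm:unweighted}).
\end{enumerate}

Without a dirty oracle, the best bounds we know of are $\tO(nr^{3/4}\log W)$ rank queries for the first problem~\cite{Tu} and $\tO(nr^{3/4})$ independence queries for the second~\cite{Bli}, where $r$ is the smaller of the two ranks. Our bounds replace the polynomial in the rank by a polynomial in the error. The factor $n$ has to stay.

\begin{enumerate}
\item[3.] \textbf{Lower bound:} Finding a maximum-weight basis of a single matroid takes $\Omega(n)$ clean rank queries, even for randomized algorithms that are promised $\eta=1$ and $W=n$ (Proposition~\ref{prop:lb}). In particular, the logarithmic rank-oracle bound of~\cite{EHLLMS} for unweighted bases does not extend to weights, a question raised there.

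\item[4.] \textbf{Extensions:} The weighted problem can be solved in $O(\eta^2\log(nW))$ expected \emph{rounds} of polynomially many clean independence queries (Section~\ref{sec:rounds}). For common bases of direct sums with known components, it is enough that the error is at most $\eta$ within each component (Section~\ref{sec:components}).
\end{enumerate}

\subsection{Further related work}

\noindent\textbf{Matroid intersection.\ } For weights and independence oracles, Ene and Nguyen~\cite{EN} recently obtained $\tO(nr\log W)$ queries. Nearly linear bounds are known for $(1-\varepsilon)$-approximations~\cite{BT,CLSSW,HK,Ter}. With rank oracles and unit weights, one augmentation costs $O(n\log n)$ queries~\cite{CLSSW}, so in that setting a warm start already gives $O(n\eta\log n)$. We use the binary search technique of~\cite{CLSSW,Ngu} and the reduction of an augmentation to reachability from~\cite{BBMN}.

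\noindent\textbf{Predictions.\ } Bai and Coester~\cite{BC} study sorting with clean and dirty comparisons. Sakaue and Oki~\cite{SO} accelerate weighted matroid intersection by a predicted dual solution, with a running time governed by its distance from an optimal one. Our guarantees depend on the accuracy of the oracle and assume no nearby solution.

\noindent\textbf{Techniques.\ } Section~\ref{sec:unweighted} combines the weighted majority algorithm~\cite{LW} with the monotonicity of parametric submodular minimizers~\cite{Top}. Section~\ref{sec:weighted} has two relatives in decomposable optimization. Axiotis et al.~\cite{AKMSV} obtain geometric convergence from coarse approximations of residual functions, and Dong et al.~\cite{DJLPY} let every oracle answer improve one of two convex bodies. Cutting planes also give nearly linear query bounds for bipartite matching~\cite{BBEMN}.

\subsection{Preliminaries}\label{sec:pre}

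\noindent\textbf{Matroids and error measure.\ } For $i\in\{1,2\}$, let $\cM^i=(E,\cI^i)$ be the clean matroid, let $r_i$ be its rank function, and let $\rho_i$ be the rank function of the corresponding dirty matroid. We assume $n=|E|\ge2$ and $W\ge1$, and define
\[
\eta=\max\Bigl\{1,\ \max_{i\in\{1,2\}}\max_{S\subseteq E}|r_i(S)-\rho_i(S)|\Bigr\}.
\]
We write $\chi^S$ for the incidence vector of $S$ and $p(S)=\sum_{e\in S}p(e)$. As in~\cite{EHLLMS}, the clean answers collected by an algorithm must prove that its output is optimal.

\noindent\textbf{Circuit search.\ } If $J$ is independent and $J+v$ is not, then $J+v$ contains a unique circuit $C(J,v)$. A set $U\subseteq J$ meets this circuit if and only if $(J\setminus U)+v$ is independent. So one independence query decides whether an ordered set $U$ meets $C(J,v)$, and $O(\log n)$ queries find its first element in $C(J,v)$.

\noindent\textbf{Classical results.\ } We use the following facts. The first four can be found in~\cite[Chapters~41--42]{Sch}.
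\begin{itemize}
\item[(F1)] \emph{Intersection}~\cite{Edm}. For matroids with rank functions $f_1,f_2$, a largest common independent set has size $\min_S f_1(S)+f_2(E\setminus S)$. The convex hull of the common independent sets is $\{z\ge0: z(S)\le f_i(S)\text{ for all }S,i\}$.
\item[(F2)] \emph{Augmentation.} The exchange graph of $I\in\cI^1\cap\cI^2$ has, for $u\in I$ and $v\notin I$, an arc $(u,v)$ if $I-u+v\in\cI^1$ and an arc $(v,u)$ if $I-u+v\in\cI^2$. Call $v\notin I$ a \emph{source} if $I+v\in\cI^1$ and a \emph{sink} if $I+v\in\cI^2$. If there is no source--sink path, then $I$ is largest. If $Q$ is a shortest one, then $I\triangle Q$ is a common independent set of size $|I|+1$.
\item[(F3)] \emph{Partition.} The ground set of a matroid can be partitioned into $\alpha$ independent sets if and only if each subset has size at most $\alpha$ times its rank. Assume this holds, let $J_1,\dots,J_\alpha$ be disjoint independent sets, and let $s$ be an uncovered element. Draw an arc $(e,f)$ if, for some $j$, we have $e\notin J_j$, $f\in J_j$ and $J_j-f+e$ is independent. Call $e$ \emph{terminal} if, for some $j$, we have $e\notin J_j$ and $J_j+e$ is independent. Then $s$ reaches a terminal. Exchanging along a shortest such path yields $\alpha$ disjoint independent sets that cover $s$ as well.
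\item[(F4)] \emph{Weight splitting}~\cite{Fra}. If $B$ is a maximum-weight common basis for real weights $w$, then $w=a_1+a_2$ for some $a_1,a_2$ such that $B$ is an $a_i$-maximum basis of $\cM^i$.
\item[(F5)] \emph{Isolation}~\cite{MVV}. If the weights are independent and uniform in $\{1,\dots,2n\}$, then any fixed nonempty family of subsets of $E$ has a unique heaviest member with probability at least $1/2$.
\item[(F6)] \emph{Cutting planes.} For $\delta\in(0,1/2)$, there is a procedure that repeatedly proposes a point of $\mathbb R^d$ and receives a closed halfspace not containing it. It stops after $O(d\log(d/\delta))$ halfspaces, and then no $\ell_\infty$-ball of radius $\delta$ inside $[-1,2]^d$ lies in all of them. The center-of-gravity method achieves this by Gr\"unbaum's inequality~\cite{Gru}, and Vaidya's method~\cite{Vai} does so in polynomial time.
\end{itemize}

\subsection{Discussion of the model}

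\noindent\textbf{When the error is small.\ } Changing the endpoints of $s$ edges of a graph changes each graphic rank by at most $s$. Adding a matrix of rank $s$ to the representation of a linear matroid has the same effect, although it may alter every element. Moreover, suppose that every clean independent set is dirty independent and that the dirty oracles err on $N\ge1$ sets, as in the exact intersection algorithm of~\cite{EHLLMS}. Then $\eta\le\log_2(N+1)$. Indeed, if $\rho_i(S)-r_i(S)=d$, take a dirty basis $F$ of $S$ and a clean basis of $F$. The latter has at least $2^d-1$ proper supersets in $F$, and the dirty oracle errs on all of them.

\noindent\textbf{An accurate oracle need not predict the solution.\ } Let $E=\{1,\dots,2m\}$ with decreasing positive weights, and write $[j]=\{1,\dots,j\}$. The constraints $|I\cap[j]|\le b_j$ for $0\le j\le 2m$, where $b_0=0$, define a matroid with rank function $\min_j(b_j+|S\setminus[j]|)$. For $b_j=\lceil j/2\rceil$ and $b_j=\lfloor j/2\rfloor$, the two rank functions differ by at most $1$. Yet one optimum consists of the odd elements and the other of the even ones.

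\noindent\textbf{Robustness and weaker dirty oracles.\ } Our algorithms can be interleaved with any classical algorithm, making one query after every $t$ of its queries. The total is at most $1+1/t$ times the classical cost and at most $t+1$ times ours. The dirty oracle may also be an arbitrary set function within $\eta$ of $r_i$. A closest matroid rank function can then be found without clean queries and has error at most $2\eta$. This preserves our clean query bounds, but not the running times.

\subsection{Organization of the paper}

Section~\ref{sec:unweighted} treats unit weights and independence oracles. Section~\ref{sec:weighted} treats general weights and rank oracles and can be read on its own. Section~\ref{sec:ext} contains extensions and open questions, and Appendix~\ref{app:lb} the lower bounds. Throughout, $k\ge\eta$ is an integer known to the algorithm. We remove this assumption by doubling in the proofs of the two theorems.

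\section{Computing an unweighted common independent set}\label{sec:unweighted}

A dirty optimum brings us within $O(\eta)$ augmentations of a clean optimum. The main task is to perform each of them with $O(nk\log^2n)$ clean independence queries.

\subsection{Searching the exchange graph}

Fix $I\in\cI^1\cap\cI^2$. We maintain the set $R\subseteq I$ of reached elements, initially empty, and the set $V\subseteq E\setminus I$ of unreached elements, initially $E\setminus I$. Call $v\in V$ \emph{available} if $(I\setminus R)+v\in\cI^1$. This means that $v$ is a source or has an in-neighbor in $R$. To \emph{test} $v$ is to make this clean query.

The search proceeds in \emph{steps}. A step returns a nonempty set of available elements or establishes that there is none. We remove each returned element $v$ from $V$ and, unless it is a source, record an in-neighbor in $R$ as its parent. If $v$ is a sink, the search ends. Otherwise we add its out-neighbors in $I\setminus R$ to $R$, with parent $v$. The following reduction is due to~\cite{BBMN}; we include a proof.

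\begin{lemma}\label{lem:search}
Apart from the queries inside the steps, $O(n\log n)$ clean independence queries suffice to augment $I$ or to prove that it is largest.
\end{lemma}
\begin{proof}
Circuit search costs $O(\log n)$ queries per reached element. If no element is available and no sink was reached, then there is no source--sink path, and (F2) applies.

Otherwise the parents give a path whose only source is its first vertex and whose only sink is its last. We shorten it in two passes of circuit search. First walk forward, jumping from each $v\notin I$ to its last out-neighbor on the path. Then walk backward along the new path, jumping from each $v\notin I$ to its first in-neighbor on that path. In the second pass, each surviving $v\notin I$ keeps its successor. Hence no arc skips forward along the final path $Q$, and $Q$ is a shortest source--sink path in the subgraph it induces. This subgraph is the exchange graph of $I\cap Q$ after contracting $I\setminus Q$ and restricting to $Q$ in both matroids. By (F2) for these minors, $I\triangle Q\in\cI^1\cap\cI^2$.
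\end{proof}

A step could simply test all of $V$, but there may be $\Omega(n)$ steps. We use the dirty oracle to decide where to look. For $U\subseteq I$ and $X\subseteq E\setminus I$, let
\[
h(U,X)=r_1((I\setminus U)\cup X)-|I\setminus U|,\qquad h_d(U,X)=\rho_1((I\setminus U)\cup X)-|I\setminus U|.
\]
Both functions are nondecreasing in $U$ and in $X$. Further, $h\ge0$ and $|h-h_d|\le k$. A set $X\subseteq V$ contains an available element if and only if $h(R,X)\ge1$.

Call a step \emph{easy} if $h_d(R,V)>k$, and \emph{hard} otherwise. Since $h_d(R,\emptyset)\ge-k$, in an easy step we can greedily choose $X\subseteq V$ with $|X|\le2k+1$ and $h_d(R,X)>k$. This set contains an available element. In a hard step, the available elements have rank at most $2k$ over $I\setminus R$, so the dirty rank function need not reveal them. It does constrain the elements found over many steps, and we exploit this next.

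\subsection{Predicting available elements}

Write $R_t$ and $V_t$ for the sets at the start of step $t$. Let $q=\lceil\log_2n\rceil$. In each hard step we form candidate lists $\Lambda_0,\dots,\Lambda_q$, where $\Lambda_q=E\setminus I$.

Fix a \emph{level} $\ell<q$ and put $L=2^\ell$. This level divides the steps into consecutive \emph{windows}. A window ends as soon as its steps have returned at least $L$ elements in total, so there are at most $2n/L$ windows. Fix a window, and let $V^0$ be the set $V$ at its start. For $U\subseteq I$, let $\Phi(U)$ be the largest minimizer of
\[
h_d(U,V^0\setminus X)+\frac kL|X|\qquad\text{over }X\subseteq V^0 .
\]
The objective is submodular in $X$, so $\Phi(U)$ is well defined. It can be computed in polynomial time with dirty queries only~\cite{GLS}.

\begin{lemma}\label{lem:phi}
If $U\subseteq U'$, then $\Phi(U)\subseteq\Phi(U')$. If $U\subseteq R_t$ for a hard step $t$ of the window, then $|\Phi(U)|\le3L$ and $h(U,V^0\setminus\Phi(U))\le3k$.
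\end{lemma}
\begin{proof}
Up to a term that depends only on $U$, the objective is $G(U,X)=\rho_1((I\cup V^0)\setminus(U\cup X))+k|X|/L$. This is a submodular function of $U\cup X$. For $X=\Phi(U)$ and $X'=\Phi(U')$ we get
\[
G(U,X\cap X')+G(U',X\cup X')\le G(U,X)+G(U',X').
\]
So $X\cup X'$ is a minimizer for $U'$, and $X\subseteq X'$.

For the second claim, $V^0\setminus V_t$ has fewer than $L$ elements, so the minimum is at most $h_d(R_t,V_t)+k\le2k$. As $h_d\ge-k$, we obtain $k|\Phi(U)|/L\le3k$. We also obtain $h_d(U,V^0\setminus\Phi(U))\le2k$, which gives the bound on $h$.
\end{proof}

The set $\Phi(R_t)$ may contain an element only some time after that element has become available. We compensate by guessing a few elements of $I$ that will be reached \emph{later} in the window. Each $P\subseteq I$ with $|P|\le12k$ is an \emph{expert} and has weight $1$ at the start of the window. In step $t$, expert $P$ proposes the set $\Phi(P\cup R_s)$, where $s\le t$ is the last step of the window in which this set has size at most $3L$. If there is no such step, it proposes $\emptyset$. By Lemma~\ref{lem:phi}, each proposal only grows during the window.

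The list $\Lambda_\ell$ consists of the elements whose proposers hold at least half of the total weight. Thus $|\Lambda_\ell|\le6L$. When an element $v\notin\Lambda_\ell$ is \emph{reported} to level $\ell$, we halve the weight of each expert that did not propose $v$. Algorithm~\ref{alg:step} describes a step.

\begin{algorithm}[tb]
\caption{One step of the search}\label{alg:step}
\DontPrintSemicolon
\If{$h_d(R,V)>k$}{
 Choose $X\subseteq V$ with $|X|\le2k+1$ and $h_d(R,X)>k$\;
 Test all of $X$ and \KwRet{the available elements of $X$}\;
}
Compute $\Lambda_0,\dots,\Lambda_q$\;
Test each element of $V$ that has entered some list since the previous hard step\label{line:new}\;
\lIf{some of these are available}{\KwRet{all available ones among them}}
\For{$\ell=0$ \KwTo $q$}{
 Test all of $\Lambda_\ell\cap V$\label{line:scan}\;
 \If{some of these are available}{
  If $\ell\ge1$, report one available element of $\Lambda_\ell\cap V$ to level $\ell-1$\;
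  \KwRet{all available elements of $\Lambda_\ell\cap V$}\;
 }
}
\KwRet{``no element is available''}\;
\end{algorithm}

Before the first hard step, all lists count as empty. An element reported to a level is indeed missing from that level's list, because the list has just been scanned without success.

\begin{lemma}\label{lem:reports}
Each level $\ell<q$ receives $O(k\log n)$ reports per window.
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_N$ be the elements reported in the window, in the hard steps $t_1<\dots<t_N$. Put $m=12k$. We may assume $N\ge m+2$.

We first show that, for $j\ge2$, the element $v_j$ was not available in step $t_{j-1}$. If it belonged to $\Lambda_{\ell+1}$ then, this holds because that step returned all available elements of $\Lambda_{\ell+1}$. Otherwise $v_j$ entered $\Lambda_{\ell+1}$ in a hard step $s$ with $t_{j-1}<s\le t_j$ and was tested in Line~\ref{line:new}. This test failed, since $v_j$ is returned only after Line~\ref{line:scan} of step $t_j$. As $R$ only grows, the claim follows.

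Hence the circuit $C_j=C(I,v_j)$ of $\cM^1$ exists, avoids $R_{t_{j-1}}$, and contains some $u_j\in R_{t_j}$. In particular, $u_i\notin C_j$ for $2\le i<j$. For $A\subseteq\{2,\dots,N\}$, write $u(A)=\{u_j:j\in A\}$ and $v(A)=\{v_j:j\in A\}$. Going through $j\in A$ in decreasing order, the circuit $C_j$ shows that $u_j$ is spanned by $(I\setminus u(A))\cup v(A)$. Therefore $h(u(A),v(A))\ge|A|$. We apply this to $A'=\{j\in A:v_j\notin\Phi(u(A))\}$. Since $u(A)\subseteq R_{t_N}$, Lemma~\ref{lem:phi} gives
\begin{equation}\label{eq:few}
|A'|\le h(u(A'),v(A'))\le h\bigl(u(A),V^0\setminus\Phi(u(A))\bigr)\le3k .
\end{equation}

Now choose a uniformly random $m$-subset $A_0$ of $\{2,\dots,N\}$ and a uniformly random further index $j$. Conditioned on $A=A_0+j$, the index $j$ is uniform in $A$. By~\eqref{eq:few}, we have $v_j\notin\Phi(u(A))$ with probability at most $3k/(m+1)<1/4$. So for some $A_0$, the expert $P=u(A_0)$ satisfies $v_j\in\Phi(P+u_j)$ for all but $m+1+N/4$ of the $N$ reports. As $P\cup R_{t_j}\subseteq R_{t_N}$, Lemma~\ref{lem:phi} shows that $P$ proposes $\Phi(P\cup R_{t_j})\supseteq\Phi(P+u_j)$ in step $t_j$. Its weight is thus halved at most $m+1+N/4$ times.

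There are at most $(n+1)^m$ experts, and each report multiplies their total weight by at most $3/4$. Consequently
\[
2^{-(m+1+N/4)}\le(n+1)^m(3/4)^N .
\]
Since $\log_2(4/3)>0.4$, this gives $N=O(k\log n)$.
\end{proof}

\begin{theorem}\label{thm:unweighted}
Given dirty matroids with unknown error $\eta$, a largest common independent set of $\cM^1$ and $\cM^2$ can be computed deterministically with $O(n\eta^2\log^2n)$ clean independence queries, using $n^{O(\eta)}$ time and dirty queries.
\end{theorem}
\begin{proof}
We first bound the cost of one search, which has at most $n+1$ steps. The easy steps cost $O(nk)$ in total. Consider a level $\ell<q$ with $L=2^\ell$. By Lemma~\ref{lem:reports}, its window boundaries and reports cut the search into $O((n/L)k\log n)$ intervals. Within an interval, $\Lambda_\ell$ only grows and has size at most $6L$. So this level causes $O(nk\log n)$ tests in Line~\ref{line:new}. Level $q$ causes at most $n$.

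A step that reports to level $\ell$ makes $O(L)$ tests in Line~\ref{line:scan}, again $O(nk\log n)$ per level. Any other step that reaches this line either stops at level $0$ after $O(1)$ tests or is the last step and makes $O(n)$ tests. With Lemma~\ref{lem:search}, a search costs $O(nk\log^2n)$ clean queries.

To start, compute a largest common independent set of the dirty matroids. By (F1), its size is at least $\mathrm{opt}-2\eta$, where $\mathrm{opt}$ is the clean optimum. With $2n$ clean queries, pass to a maximal subset in $\cI^1$ and then to a maximal subset of that in $\cI^2$. Each pass starts from a dirty independent set and so loses at most $\eta$ elements. Hence $4\eta+1$ searches suffice.

Finally, run the algorithm for $k=1,2,4,\dots$. Abort a run if an easy step fails or if the run exceeds its budget of $O(nk^2\log^2n)$ queries. A completed run is correct for any $k$, because its last step has tested all of $V$. The first run with $k\ge\eta$ completes, and the costs form a geometric series. The running time is polynomial in $n$ and the number of experts.
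\end{proof}

\section{Computing a maximum-weight common independent set}\label{sec:weighted}

We now have weights $w\in\{0,\dots,W\}^E$ and clean rank oracles. A standard reduction lets us work with bases. Add $n$ dummy elements of weight $0$, and replace each of the four rank functions $f$ by $S\mapsto\min\{n,f(S\cap E)+|S\setminus E|\}$. This does not increase $\eta$. The new common bases are exactly the old common independent sets filled up with dummies to size $n$. From now on we assume that $\cM^1$ and $\cM^2$ have a common basis, of size $r$, and we look for a heaviest one. We again call the ground set $E$ and its size $n$, and put $\Delta=\{p\in[0,1]^E:p(E)=r\}$.

Our algorithm keeps a basis $B_i$ of each clean matroid, and the two need not agree. In each iteration it solves a relaxation with two kinds of constraints. These are the clean rank constraints that hold with equality at $B_1$ or $B_2$, and all dirty rank constraints loosened by $k$. Every other clean constraint has slack at least $1$ at $B_i$ and is violated by only $O(k)$ at the solution $p$. So we can move an $\Omega(1/k)$ fraction of the way from $B_i$ to $p$ without leaving the convex hull of the clean bases. We replace $B_i$ by a random basis whose expectation is this point, and show that both bases converge to the optimum.

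An \emph{exchange pair} of a basis $B$ of $\cM^i$ is a pair $(u,v)$ with $v\notin B$ and $u\in C(B,v)-v$. For a set $H$ of such pairs, $\cone(H)$ is the cone generated by the vectors $\chi^{\{v\}}-\chi^{\{u\}}$ with $(u,v)\in H$. A set $S$ is \emph{tight} for $B$ if $r_i(S)=|B\cap S|$.

\begin{lemma}\label{lem:tight}
A set $S$ is tight for $B$ if and only if there is no exchange pair $(u,v)$ with $u\notin S$ and $v\in S$. With $O(\log n)$ rank queries, we can find such a pair or prove that $S$ is tight.
\end{lemma}
\begin{proof}
Tightness means that $B\cap S$ spans each $v\in S\setminus B$, that is, $C(B,v)\subseteq S$. If $r_i(S)>|B\cap S|$, binary search finds the shortest prefix of $S\setminus B$ that raises the rank of $B\cap S$. Its last element $v$ is not spanned by $B\cap S$, and circuit search finds $u\in C(B,v)\setminus S$.
\end{proof}

\subsection{Solving the relaxation}

Learning all exchange pairs is too expensive, and so is checking all tight sets in each round of a cutting-plane method. We instead run a primal and a dual cutting-plane method side by side. Their proposals determine a single set $S$, and either outcome of Lemma~\ref{lem:tight} for $S$ advances one of them.

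\begin{lemma}[Cone test]\label{lem:cone}
Let $B_i$ be a basis of $\cM^i$, let $K\subseteq\Delta$ be a given polytope, and let $0<\varepsilon\le1/4$. With $O(n\log(n/\varepsilon)\log n)$ clean rank queries, we can either
\begin{itemize}
\item \emph{reject}, in which case the answers prove that $K$ contains no common basis, or
\item \emph{accept} and return $p\in K$, sets $H_i$ of exchange pairs of $B_i$, and $y_i\in\cone(H_i)$ with $\sum_{i=1}^2\|p-\chi^{B_i}-y_i\|_1\le4\varepsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
Reject if $K$ is empty. Otherwise let $\delta=\varepsilon/(16n)$ and $H_1=H_2=\emptyset$. For $x=(x_1,x_2)\in\mathbb R^E\times\mathbb R^E$, define
\[
g(p,x)=x_1\cdot(p-\chi^{B_1})+x_2\cdot(p-\chi^{B_2}).
\]
Run two copies of (F6) with parameter $\delta$: a primal one in $\mathbb R^E$ and a dual one in $\mathbb R^E\times\mathbb R^E$. Let $b$ and $x$ be their current proposals. Until one copy stops, apply the first of the following rules that fits.
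\begin{enumerate}
\item If $x\notin[0,1]^{2n}$, give the dual copy a violated coordinate bound.
\item If $b\notin K+[-\delta,\delta]^E$, give the primal copy a halfspace that contains this set but not $b$.
\item Choose $p\in K$ with $\|p-b\|_\infty\le\delta$. If $g(p,x)<\varepsilon$, give the dual copy $\{x':g(p,x')\ge\varepsilon\}$.
\item Otherwise $x_i\cdot(p-\chi^{B_i})\ge\varepsilon/2$ for some $i$. We have $x_i=\int_0^1\chi^{S_\theta}\,d\theta$ with $S_\theta=\{e:x_i(e)>\theta\}$. So some $S=S_\theta$ satisfies $p(S)\ge|B_i\cap S|+\varepsilon/2$. Apply Lemma~\ref{lem:tight} to $S$ and $B_i$.

If $S$ is tight, give the primal copy $\{b':b'(S)\le r_i(S)+n\delta\}$. This excludes $b$, because $b(S)\ge r_i(S)+\varepsilon/2-n\delta=r_i(S)+7n\delta$.

If we obtain a pair $(u,v)$, add it to $H_i$ and give the dual copy $\{x':x_i'(v)\le x_i'(u)\}$. This excludes $x$, because $v\in S_\theta$ and $u\notin S_\theta$.
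\end{enumerate}
There are $O(n\log(n/\varepsilon))$ rounds, and only the last rule makes clean queries.

If $K$ contains a common basis, then the ball of radius $\delta$ around it lies in all primal halfspaces. Hence we may reject if the primal copy stops.

Suppose that the dual copy stops. Let $X$ be the set of all $x\in[0,1]^{2n}$ with $x_i(v)\le x_i(u)$ for all $i$ and $(u,v)\in H_i$. Let $x^\circ$ attain $\gamma=\max_{x\in X}\min_{p\in K}g(p,x)$. We claim that $\gamma<2\varepsilon$. Let $a_i$ equal $3/4$ on $B_i$ and $1/4$ elsewhere, and consider the point $(1-4\delta)x^\circ+4\delta(a_1,a_2)$. Its coordinates lie in $[\delta,1-\delta]$, and it satisfies each pair constraint with slack at least $2\delta$. So the ball of radius $\delta$ around it lies in $X$. Each point $x'$ of this ball has $\|x'-x^\circ\|_\infty\le4\delta$, and hence $g(p,x')\ge\gamma-8n\delta=\gamma-\varepsilon/2$ for all $p\in K$. If $\gamma\ge2\varepsilon$, the ball would lie in all dual halfspaces, contradicting (F6).

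By the minimax theorem, some $p\in K$ has $\max_{x\in X}g(p,x)<2\varepsilon$. By linear programming duality,
\[
\max_{x\in X}g(p,x)=\sum_{i=1}^2\ \min_{y_i\in\cone(H_i)}\bigl\|(p-\chi^{B_i}-y_i)^+\bigr\|_1 ,
\]
where $(\cdot)^+$ is the positive part. The coordinates of $p-\chi^{B_i}-y_i$ sum to zero, so its $\ell_1$-norm is twice that of its positive part. Thus suitable $p,y_1,y_2$ exist, and we can compute them without clean queries.
\end{proof}

\subsection{Moving to a random basis}

Let $\alpha=2k+2$ and $D_i=\{p\in\Delta:p(S)\le\rho_i(S)+k\text{ for all }S\subseteq E\}$. This polytope is described by the dirty oracle and contains every basis of $\cM^i$.

\begin{lemma}[Random step]\label{lem:move}
Let $B$ be a basis of $\cM^i$ and $H$ a set of its exchange pairs. Let $p\in D_i$ and $y\in\cone(H)$ satisfy $\|p-\chi^B-y\|_1\le4\varepsilon\le1$. With $O(k^2n\log n)$ clean independence queries, we can compute a random basis $B'$ of $\cM^i$ such that
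\[
\Ex\,\chi^{B'}=\Bigl(1-\frac1\alpha\Bigr)\chi^B+\frac1\alpha z\qquad\text{for some $z$ with }\|z-p\|_1\le8n\varepsilon .
\]
\end{lemma}
\begin{proof}
Put $z=\chi^B+y/(1+4\varepsilon)$. Since $\|y\|_\infty\le1+4\varepsilon$, we have $\|z-p\|_1\le4\varepsilon+4n\varepsilon\le8n\varepsilon$.

We first round $z$ without clean queries. Let $\mathcal T$ be the transversal matroid of the sets $\{u\}\cup\{v:(u,v)\in H\}$ for $u\in B$. Its bases are the sets obtained from $B$ by exchanging along a matching in the bipartite graph $H$. Write $y/(1+4\varepsilon)$ as a nonnegative combination of the generators of $\cone(H)$. The coefficients at an element $e$ sum to $|y(e)|/(1+4\varepsilon)\le1$, so they form a fractional matching. As $H$ is bipartite, $z$ is a convex combination of bases of $\mathcal T$.

Let $\mathcal N$ be the union of the dirty matroid with a uniform matroid, with rank function $\min\{|S|,\rho_i(S)+k+1\}$. Both $\chi^B$ and $\chi^B+y$ have value at most $\rho_i(S)+k+1$ on each set $S$, and $z\in[0,1]^E$ lies on the segment between them. So $z$ satisfies the rank constraints of $\mathcal N$. By (F1), we can draw a common independent set $Z$ of $\mathcal T$ and $\mathcal N$ with $\Ex\,\chi^Z=z$. Since $z(E)=r$, it is always a basis of $\mathcal T$. Independence in $\mathcal N$ gives
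\begin{equation}\label{eq:null}
|Z\cap S|\le\rho_i(S)+k+1\le r_i(S)+\alpha-1\qquad\text{for all }S\subseteq E.
\end{equation}

We claim that
\begin{equation}\label{eq:cover}
(\alpha-1)|B\cap S|+|Z\cap S|\le\alpha\,r_i(S)\qquad\text{for all }S\subseteq E.
\end{equation}
If $S$ is not tight for $B$, this follows from $|B\cap S|\le r_i(S)-1$ and~\eqref{eq:null}. If $S$ is tight, then by Lemma~\ref{lem:tight} each $v\in(Z\setminus B)\cap S$ is matched to some $u\in(B\setminus Z)\cap S$. Hence $|Z\cap S|\le|B\cap S|=r_i(S)$, which proves the claim.

Take $\alpha-1$ copies of $B$ and one copy of $Z$, and regard copies of the same element as parallel. By~\eqref{eq:cover} and (F3), these $\alpha r$ elements can be partitioned into $\alpha$ independent sets, all of which must be bases. A uniformly random part $B'$ has the required expectation.

It remains to find the partition. Start with the $\alpha-1$ copies of $B$ and a maximal independent subset of $Z$, found with at most $n$ queries. By~\eqref{eq:null} for $S=Z$, at most $\alpha-1$ elements are uncovered. We insert each by a breadth-first search in the graph of (F3). Scanning a vertex takes $O(\alpha)$ queries, plus $O(\log n)$ for each new vertex found by circuit search. We skip a vertex $e$ if a parallel copy $e'$ has already been scanned. This is safe: as $e'$ was not terminal, neither is $e$, and each out-neighbor of $e$ is $e'$ or an out-neighbor of $e'$. A search therefore scans at most $n$ vertices and finds at most $\alpha n$, at a cost of $O(\alpha n\log n)$.
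\end{proof}

\subsection{The algorithm and its analysis}

Algorithm~\ref{alg:trial} describes one trial. It first perturbs the weights to make the optimum unique. It uses the polytopes $K_\tau=\{p\in D_1\cap D_2:\bar w\cdot p\ge\tau\}$ and the parameters
\[
\bar W=2n^2W+2n,\qquad\beta=4n\bar W,\qquad\varepsilon=\frac1{128n^2\beta},\qquad T=\bigl\lceil\alpha\ln(32n^2\beta)\bigr\rceil .
\]

\begin{algorithm}[tb]
\caption{One trial for a maximum-weight common basis}\label{alg:trial}
\DontPrintSemicolon
$\bar w\gets2n^2w+\xi$, where $\xi$ is uniform in $\{1,\dots,2n\}^E$\;
Let $B_i$ be any basis of $\cM^i$, for $i=1,2$\;
\For{$t=1$ \KwTo $T$}{
 Find by binary search an integer $\tau\in[0,n\bar W]$ such that the cone test accepts $K_\tau$ and rejects $K_{\tau+1}$\label{line:tau}\;
 Let $p,H_1,H_2,y_1,y_2$ be its output for $K_\tau$\;
 For $i=1,2$, replace $B_i$ by the result of a random step with $p,H_i,y_i$\;
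}
\If{$B_1=B_2$ and the cone test rejects $\{p\in\Delta:\bar w\cdot p\ge\bar w(B_1)+1\}$\label{line:check}}{
 \KwRet{$B_1$}\;
}
\KwRet{``failure''}\;
\end{algorithm}

The cone test accepts $K_0$, which contains a common basis, and rejects the empty set $K_{n\bar W+1}$. So the binary search in Line~\ref{line:tau} succeeds, whether or not the outcomes are monotone in $\tau$. Since $K_{\tau+1}$ contains no common basis and the weights are integers, the point $p$ satisfies
\begin{equation}\label{eq:super}
\bar w\cdot p\ge\tau\ge\bar w(B)\qquad\text{for every common basis }B .
\end{equation}

We measure progress against a fixed weight splitting, which the algorithm never computes.

\begin{lemma}\label{lem:split}
Suppose that $B^*$ is the unique heaviest common basis for $\bar w$. Then $\bar w=c_1+c_2$ for some $c_1,c_2$ such that $\|c_i\|_\infty\le\beta$ and $c_i(B^*)-c_i(B)\ge1/(2n)$ for each basis $B\ne B^*$ of $\cM^i$.
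\end{lemma}
\begin{proof}
As $\bar w$ is integral, $B^*$ remains optimal for $w^\circ=\bar w-\chi^{B^*}/n$. By (F4), there is a splitting $w^\circ=a_1+a_2$ such that $B^*$ is $a_i$-maximum in $\cM^i$. This condition is equivalent to $a_i(v)\le a_i(u)$ for all exchange pairs $(u,v)$ of $B^*$ in $\cM^i$. Substituting $a_2=w^\circ-a_1$ gives a feasible system of difference constraints on $a_1$, with right-hand sides of absolute value at most $2\bar W$. Its shortest-path solution lies in $[-2n\bar W,0]^E$. For this solution, set $c_i=a_i+\chi^{B^*}/(2n)$.
\end{proof}

\begin{lemma}\label{lem:trial}
For $k\ge\eta$, a trial returns a basis with probability at least $1/4$.
\end{lemma}
\begin{proof}
Every $\bar w$-optimal common basis is $w$-optimal. By (F5), applied to the $w$-optimal common bases, the $\bar w$-optimum $B^*$ is unique with probability at least $1/2$. Fix such a $\bar w$, take $c_1,c_2$ from Lemma~\ref{lem:split}, and define
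\[
\Gamma=\sum_{i=1}^2\bigl(c_i(B^*)-c_i(B_i)\bigr)=\bar w(B^*)-c_1(B_1)-c_2(B_2).
\]
Then $0\le\Gamma\le4n\beta$, and $\Gamma\ge1/(2n)$ unless $B_1=B_2=B^*$.

Consider one iteration, and let $z_1,z_2$ be the vectors from Lemma~\ref{lem:move}. Both are close to the same point $p$. With~\eqref{eq:super} we obtain
\[
c_1\cdot z_1+c_2\cdot z_2\ \ge\ \bar w\cdot p-16n\beta\varepsilon\ \ge\ \bar w(B^*)-\frac1{8n}.
\]
Conditioned on the past, the new value $\Gamma'$ therefore satisfies
\[
\Ex\,\Gamma'=\Bigl(1-\frac1\alpha\Bigr)\Gamma+\frac1\alpha\bigl(\bar w(B^*)-c_1\cdot z_1-c_2\cdot z_2\bigr)\le\Bigl(1-\frac1\alpha\Bigr)\Gamma+\frac1{8n\alpha}.
\]
After $T$ iterations, $\Ex\,\Gamma\le4n\beta e^{-T/\alpha}+1/(8n)\le1/(4n)$. By Markov's inequality, $B_1=B_2=B^*$ with probability at least $1/2$.

In this event, the test in Line~\ref{line:check} rejects. Indeed, $c_i\cdot y_i\le0$ for every $y_i$ in the cone of the exchange pairs of $B^*$ in $\cM^i$. Acceptance would thus give
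\[
1\le\bar w\cdot(p-\chi^{B^*})\le\sum_{i=1}^2c_i\cdot(p-\chi^{B^*}-y_i)\le4\varepsilon\beta<1 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:weighted}
Given weights in $\{0,\dots,W\}$ and dirty matroids with unknown error $\eta$, a randomized algorithm always returns a maximum-weight common independent set of $\cM^1$ and $\cM^2$. Its expected number of clean rank queries is
\[
O\Bigl(n\,\eta\,\bigl(\eta^2+\log^2(nW)\bigr)\log(nW)\log n\Bigr)=O\bigl(n\eta^3\log^4(nW)\bigr).
\]
Its expected running time, including dirty queries, is polynomial in $n$ and $\log W$.
\end{theorem}
\begin{proof}
A trial has $T=O(k\log(nW))$ iterations. Each makes $O(\log(nW))$ cone tests of cost $O(n\log(nW)\log n)$ and two random steps of cost $O(k^2n\log n)$. So a trial obeys the stated bound with $k$ in place of $\eta$.

If $k<\eta$, a subroutine may be unable to proceed, or the trial may exceed this bound. We then declare failure. For any $k$, the sets $B_i$ are bases, and a rejection by the cone test rests on clean answers only. Hence a returned set is always optimal for $\bar w$, and thus for $w$. Two further queries certify its independence.

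Run ten trials for each of $k=1,2,4,\dots$ until one succeeds, keeping $k$ fixed once it reaches $n$. When $k\ge\eta$, all ten fail with probability at most $(3/4)^{10}<1/16$ by Lemma~\ref{lem:trial}. Doubling $k$ multiplies the cost bound by at most $8$. The expected total cost is therefore within a constant factor of the bound for $k=\eta$.

For the running time, separation over $D_i$ is submodular function minimization with the dirty oracle. The linear programs in Lemma~\ref{lem:cone} and the convex decomposition in Lemma~\ref{lem:move} are then solvable in polynomial time~\cite{GLS}.
\end{proof}

\section{Extensions and future work}\label{sec:ext}

\subsection{Batched clean queries}\label{sec:rounds}

If the clean oracle is slow but accepts many queries at once, the relevant cost is the number of rounds. Without a dirty oracle, even finding a basis takes $\widetilde\Omega(n^{1/3})$ rounds of polynomially many independence queries~\cite{KUW}.

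\begin{proposition}
Given weights in $\{0,\dots,W\}$ and dirty matroids with unknown error $\eta$, a maximum-weight common independent set can be computed in $O(\eta^2\log(nW))$ expected rounds of $\operatorname{poly}(n)$ clean independence queries.
\end{proposition}
\begin{proof}
Start Algorithm~\ref{alg:trial} from the basis of dummy elements. One round reveals all exchange pairs of $B_1$ and $B_2$. By Lemma~\ref{lem:tight}, the cone tests for these bases then need no further queries. In a random step, query all prefixes of $Z$ and delete the last element of the first dependent one. Repeating this gives a maximal independent subset within $\alpha$ rounds. Each of the at most $\alpha-1$ insertions needs one round to build the graph of (F3). A trial thus takes $O(\alpha T)=O(k^2\log(nW))$ rounds, and we double $k$ as before.
\end{proof}

\subsection{Errors in many components}\label{sec:components}

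An instance built from many components may have a small error in each, and so an error of order $n$ overall. If the components are known, these errors do not add up.

\begin{proposition}
Suppose that $\cM^1$ and $\cM^2$ have a common basis. Suppose also that, for each $i$, we know a partition of $E$ into classes over which both $\cM^i$ and its dirty matroid are direct sums. The two partitions may differ. Then a maximum-weight common basis can be computed within the bounds of Theorem~\ref{thm:weighted}, where the maximum defining $\eta$ ranges only over sets $S$ inside a class of the $i$th partition.
\end{proposition}
\begin{proof}
In $D_i$, keep only the constraints for sets inside a class. In Lemma~\ref{lem:move}, define $\mathcal N$ on each class and take the direct sum. Then~\eqref{eq:null} and~\eqref{eq:cover} hold inside each class $F$. Exchange pairs do not cross classes, so $|Z\cap F|=|B\cap F|$. We compute the partition into $\alpha$ bases separately for each $F$, with $O(k^2|F|\log n)$ queries. We let $B'$ be the union of the $j$th parts for a uniformly random $j$. The rest of the analysis is unchanged.
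\end{proof}

\subsection{Open questions}

Our nearly linear bound for weights needs clean rank queries. They are used in Lemma~\ref{lem:tight}, where a single one certifies that a set is tight. We do not know whether $n\cdot\operatorname{poly}(\eta,\log(nW))$ clean independence queries suffice. It is also open whether the query bound of Theorem~\ref{thm:unweighted} can be achieved in polynomial time for unbounded $\eta$, and what the best exponents of $\eta$ are.

\appendix

\section{Lower bounds}\label{app:lb}

Taking $\cM^1=\cM^2$ turns a basis problem into an intersection problem, so it suffices to consider one matroid. In the setting of Theorem~\ref{thm:unweighted}, let all elements be dirty loops and let exactly one unknown element be a clean non-loop. Then $\eta=1$, and finding this element takes $\Omega(n)$ independence queries. A rank oracle would find it by binary search. With weights, however, rank queries also face a linear bound.

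\begin{proposition}\label{prop:lb}
For every $n=2m\ge4$, there are a dirty matroid $\cM_d$ and weights in $\{1,\dots,n\}$ with the following property. Suppose that an algorithm finds a maximum-weight basis with probability at least $2/3$ whenever the clean and dirty ranks differ by at most $1$. Then it makes at least $(m-1)/3$ clean rank queries in expectation when the clean matroid is $\cM_d$.
\end{proposition}
\begin{proof}
Let $E=[2m]$ and $w(e)=n+1-e$. Define $\cM_d$ by the constraints $|I\cap[2j]|\le j$ for $1\le j\le m$. For $1\le a<m$, obtain $\cM_a$ by dropping constraint $a$. With $f_j(S)=j+|S\setminus[2j]|$ for $0\le j\le m$, the rank functions of $\cM_d$ and $\cM_a$ are $\min_jf_j$ and $\min_{j\ne a}f_j$. They differ by at most $1$, since $f_{a+1}\le f_a+1$. They differ on $S$ only if $a$ is the unique minimizer of $f_j(S)$. So each query distinguishes $\cM_d$ from at most one $\cM_a$.

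The unique optimum of $\cM_d$ is the set of odd elements. The unique optimum of $\cM_a$ has $2a$ in place of $2a+1$. With the same random bits, the runs on $\cM_d$ and $\cM_a$ coincide until a query distinguishes them. The first run outputs the odd elements with probability at least $2/3$, and the second with probability at most $1/3$. Hence the run on $\cM_d$ makes a query that distinguishes it from $\cM_a$ with probability at least $1/3$. Summing over $a$ proves the claim.
\end{proof}

In these instances, the dirty and clean optima differ by at most one exchange. The bound therefore also holds when the addition and removal errors of~\cite{EHLLMS} are at most $1$.

\end{document}
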